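\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\T}{^\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Effective sample size of generalized permutation tests]{The effective sample size of generalized permutation tests for Gaussian random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized permutation test of Roach and Valdar is exact under a non-exchangeable null model. Its cost in power is determined for the test of correlation between two Gaussian fields of Mat\'ern smoothness $\nu$, observed at $n$ random sites in dimension $d\ge2$. It is shown that the most powerful generalized permutation test has effective sample size $\min\{n,n^{2-\nu/d}\}$. Its power tends to one if and only if the product of this quantity and the squared correlation tends to infinity, and to the significance level if and only if the product tends to zero. For $\nu<d$ the limiting power of the Neyman--Pearson test is attained, as a consequence of a finite-sample bound that holds for every correlation matrix. For $\nu>2d$ no generalized permutation test detects any correlation, however close to one.
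\end{abstract}

\maketitle

\section{Introduction and Preliminaries}
\subsection{Introduction}

A permutation test holds the observed values fixed and asks only whether their arrangement is unusual. When the null model is exchangeable, little is lost by this restriction. All $n!$ arrangements are equally likely, and \cite{Hoeffding} showed that in standard problems the permutation test has the same limiting power as its parametric counterpart.

\cite{RoachValdar} removed the assumption of exchangeability by weighting each arrangement by its null density. They proved that the resulting generalized permutation tests are exact, found the most powerful one, and applied it to Gaussian linear models with known covariance. Weights of the same kind underlie the conditional permutation test of \cite{Berrett}. A different generalization, in which the null model is exchangeable but permutations are drawn non-uniformly, is due to \cite{Ramdas}, and its power is studied by \cite{KimKim}.

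Exactness does not ensure power. If the observations are strongly dependent, nearly all of the weight may fall on arrangements that hardly differ from the observed one, leaving the test nothing with which to compare the data. It seems not to have been asked how much dependence the construction can bear, or how its power decays beyond that point.

In this paper both questions are answered for the test of correlation between two Gaussian fields of Mat\'ern smoothness $\nu$, observed at the same $n$ random sites in $[0,1]^d$, $d\ge2$. The Neyman--Pearson test detects correlations of order $n^{-1/2}$ for every $\nu$. The most powerful generalized permutation test detects correlations of order $n_*^{-1/2}$, and no smaller, where
\begin{equation}\label{eq:neff}
n_*=\min\{n,\;n^{2-\nu/d}\}.
\end{equation}
In the plane, for example, the test is fully efficient for $\nu=3/2$ and has effective sample size $n^{3/4}$ for $\nu=5/2$. For $\nu>4$ its power tends to the significance level even if the correlation is $0.99$.

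The formula has a simple explanation. Each value of the field is predicted by the others to within about $n^{-\nu/d}$, so two values can be exchanged only if they differ by about this much. There are of order $n^{2-\nu/d}$ such pairs, and each carries a bounded amount of information. The main work is to show that collective rearrangements contribute no more than these pairs, not even by a logarithmic factor.

The closest earlier results concern the recovery of an unknown permutation. For shuffled linear regression with independent noise, \cite{Lufkin}, sharpening \cite{Pananjady}, located almost exact and exact recovery at the noise levels $n^{-1}$ and $n^{-2}$, up to factors $n^{\epsilon}$. These are the prediction errors at our two transitions, and the net and union bound in Lemma \ref{lem:small} follow the same general strategy as theirs. \cite{Kunisky} counted the errors of geometric matching by means of close pairs. \cite{Kohjima} gives algorithms for shuffled regression with a Gaussian process prior. In the opposite direction, \cite{HanNilesWeed} bound the distance between a shuffled independent sample and an identically distributed one. None of these works treats the power of a test conditioned on the unordered values. Moreover, our model has no independent noise, and its role is played by the fine structure of the field.

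The first section ends with definitions. The second reduces power, for an arbitrary covariance, to the distance between the data and a random rearrangement of them, and gives a sufficient condition for full efficiency. The third collects local estimates for Mat\'ern fields. The fourth bounds the distance from below and from above, and the final section deduces the main result, Theorem \ref{thm:main}.

\subsection{Preliminaries}

Fix $\alpha\in(0,1)$. Let $\Phi$ be the standard normal distribution function and let $z_\alpha=\Phi^{-1}(1-\alpha)$. A permutation $\pi\in\mathfrak S_n$ acts on $y\in\R^n$ by $(\pi y)_i=y_{\pi(i)}$, and $y_\uparrow$ denotes the increasing rearrangement of $y$.

\begin{definition}[\citealp{RoachValdar}]
For a positive null density $g_0$, let
$$w_\pi(y)=\frac{g_0(\pi y)}{\sum_{\tau\in\mathfrak S_n}g_0(\tau y)}.$$
A function $\varphi:\R^n\to[0,1]$ is a {\em generalized permutation test} at level $\alpha$ if $\sum_\pi w_\pi(y)\varphi(\pi y)=\alpha$ a.e.
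\end{definition}

Equivalently, $\Ex_0[\varphi(Y)\mid Y_\uparrow]=\alpha$, where $\Ex_0$ is expectation under $g_0$. Any test can be corrected to have this property.

\begin{lemma}\label{lem:correct}
Let $\psi$ be a test and let $a=\Ex_0[\psi\mid Y_\uparrow]$. There is a generalized permutation test $\varphi$ such that $\Ex_0|\varphi-\psi|=\Ex_0|a-\alpha|$, and $\varphi\ge\psi$ wherever $a\le\alpha$.
\end{lemma}
\begin{proof}
Put $\varphi=\psi\alpha/a$ where $a>\alpha$, and $1-\varphi=(1-\psi)(1-\alpha)/(1-a)$ elsewhere.
\end{proof}

The testing problem is the following. An observed, possibly random, design $t$ determines a positive definite matrix $\Sigma$ with unit diagonal. Given $t$, the covariate is $X\sim N(0,\Sigma)$ and the response is
\begin{equation}\label{eq:model}
Y=\beta X+\sqrt{1-\beta^2}\,X^\circ ,\qquad 0\le\beta<1,
\end{equation}
where $X^\circ$ is an independent copy of $X$. The null hypothesis is $\beta=0$, so $g_0$ is the $N(0,\Sigma)$ density. This is the linear model of \citet[Section 3]{RoachValdar} with $\Sigma_0=\Sigma$ and $\Sigma_1=(1-\beta^2)\Sigma$. Note that the law of $(Y,t)$ does not depend on $\beta$.

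Tests may depend on $X$, $t$ and the alternative $\beta$, and must be generalized permutation tests in $Y$ for each $(X,t)$. Let $\Pi_n(\beta)$ be the greatest power of such a test, averaged over $(X,t)$. It is the power of the most powerful test constructed by Roach and Valdar. Write
$$K=\Sigma^{-1},\qquad \|v\|_K^2=v\T Kv .$$

\begin{definition}
A {\em replica scheme} is a sequence $Y^0=Y,Y^1,Y^2,\ldots$ of rearrangements of $Y$ that is exchangeable given $t$, and is generated from $(Y,t)$ and independent randomness. Writing $Y'=Y^1$, its {\em displacement} is $D=\|Y'-Y\|_K$. In the {\em canonical} scheme the $Y^k$, $k\ge1$, are drawn independently, taking the value $\pi Y$ with probability $w_\pi(Y)$.
\end{definition}

The canonical sequence, including $Y^0$, is independent and identically distributed given $(Y_\uparrow,t)$. Testing by means of exchangeable copies goes back to \cite{BesagClifford}.

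\section{Power of Generalized Permutation Tests in Linear Models}

\subsection{Power and Displacement}

A correlation can be detected when it is large compared with the reciprocal of the displacement.

\begin{lemma}\label{lem:power}
Let $b=\beta/\sqrt{1-\beta^2}$ and $T=\Ex[2\Phi(bD/2)-1]$.
\begin{itemize}
\item[a)] For every replica scheme,
$$\Pi_n(\beta)\ge\alpha+\min\{\alpha,1-\alpha\}\,T\quad\text{and}\quad \Pi_n(\beta)\ge1-\lceil1/\alpha\rceil(1-T).$$
\item[b)] For the canonical scheme and every $M>0$,
$$\Pi_n(\beta)\le\alpha+T\quad\text{and}\quad 1-\alpha\le\Prob[bD>M]+e^{M^2/2}\sqrt{1-\Pi_n(\beta)}.$$
\end{itemize}
\end{lemma}
\begin{proof}
Given $t$ and the replicas, $X$ has the law $N_Y$, where $N_y=N(\beta y,(1-\beta^2)\Sigma)$. The Mahalanobis distance between $N_Y$ and $N_{Y'}$ is $bD$. Hence their total variation distance is $2\Phi(bD/2)-1$, and $\int(dN_{Y'}/dN_Y)^2\,dN_Y=e^{b^2D^2}$.

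For a), put $R_k=\|X-\beta Y^k\|_K$. Under the null hypothesis the $R_k$ are exchangeable given $(Y_\uparrow,X,t)$. Averaging
$$\alpha+\min\{\alpha,1-\alpha\}\operatorname{sign}(R_1-R_0)$$
over the auxiliary randomness therefore gives a generalized permutation test. Under the alternative the sign has mean $T$, which proves the first bound.

Next consider the test that rejects when $R_0<R_k$ for all $1\le k\le\lceil1/\alpha\rceil$. Its conditional level is at most $\alpha$, so by Lemma \ref{lem:correct} its power is at most $\Pi_n(\beta)$. Under the alternative, $\Prob[R_k\le R_0]\le\Ex[2\Phi(-bD/2)]=1-T$, the factor two allowing for $D=0$. A union bound completes a).

For b), let $\varphi$ be a generalized permutation test. Its power is $\Ex\int\varphi(Y,x,t)\,N_Y(dx)$. By the definition of such a test, and then by exchangeability,
$$\alpha=\Ex\int\varphi(Y',x,t)\,N_Y(dx)=\Ex\int\varphi(Y,x,t)\,N_{Y'}(dx).$$
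The first bound follows from the total variation distance. The second follows by applying the Cauchy--Schwarz inequality to $\int(1-\varphi)\,dN_{Y'}$ on the event $bD\le M$.
\end{proof}

\subsection{Generalized Permutation Tests and the Neyman--Pearson Test}

After multiplication by $K^{1/2}$, the data are $n$ independent standard bivariate normal pairs with correlation $\beta$. For $\beta=\mu/\sqrt n$ with $\mu>0$, the Neyman--Pearson test thus has the classical limiting power $\Phi(\mu-z_\alpha)$, whatever $\Sigma$ may be. The next lemma uses the two-copy argument of \cite{Hoeffding}.

\begin{lemma}\label{lem:np}
If $Y\T KY'/n\to0$ in probability for the canonical scheme, then $D^2/n\to2$ in probability and $\Pi_n(\mu/\sqrt n)\to\Phi(\mu-z_\alpha)$.
\end{lemma}
\begin{proof}
The first claim holds because $\|Y\|_K^2$ and $\|Y'\|_K^2$ are $\chi^2_n$ variables. Under the null hypothesis, given $(Y,Y',t)$, the pair $n^{-1/2}(X\T KY,X\T KY')$ is centered normal, with covariance tending to the identity in probability. Let $\psi$ be the indicator of $n^{-1/2}X\T KY>z_\alpha$, and let $a=\Ex_0[\psi\mid Y_\uparrow,X,t]$. Then $\Ex_0a\to\alpha$ and $\Ex_0a^2\to\alpha^2$. Lemma \ref{lem:correct} gives generalized permutation tests $\varphi$ with $\Ex_0|\varphi-\psi|\to0$.

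The likelihood ratio has null second moment $(1-\mu^2/n)^{-n}$, which is bounded. Therefore $\varphi$ has the same limiting power as $\psi$, namely $\Phi(\mu-z_\alpha)$ by the central limit theorem. No test has a greater limiting power.
\end{proof}

The standard error in predicting $Y_i$ from the other coordinates is $K_{ii}^{-1/2}$. The hypothesis of Lemma \ref{lem:np} holds whenever most of these errors are large compared with $1/n$.

\begin{proposition}\label{prop:rough}
Let $\Sigma$ be any positive definite matrix with unit diagonal, let $1/n\le\sigma\le1$, and let $B=\{i:K_{ii}>\sigma^{-2}\}$. For the canonical scheme and an absolute constant $C$,
$$\Ex|Y\T KY'|\le|B|+Cn(n\sigma)^{-1/6}.$$
\end{proposition}
\begin{proof}
Let $G$ be the complement of $B$. Put
$$\xi_B=\Sigma_{BB}^{-1/2}Y_B,\qquad \xi_G=K_{GG}^{1/2}\left(Y_G-\Ex[Y_G\mid Y_B]\right),$$
and define $\xi'$ from $Y'$ by the same linear map. Both $\xi$ and $\xi'$ are standard normal, $Y\T KY'=\xi_B\cdot\xi_B'+\xi_G\cdot\xi_G'$, and $\Ex|\xi_B\cdot\xi'_B|\le|B|$. We may assume that $G$ is not empty.

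Let $U=(\xi_G+\zeta)/\sqrt2$, where $\zeta$ is standard normal and independent of $(Y,Y')$. We bound the mutual information $I(U;Y')$. The replica depends on $(Y,U)$ only through $Y_\uparrow$, and $U$ is independent of $Y_B$. Hence
$$I(U;Y')\le I\bigl(U;(Y_G)_\uparrow\mid Y_B\bigr).$$
Put $w=(\sigma^2/n)^{1/3}\le\sigma$. For $i\in G$ write $Y_i=w(k_i+u_i)$, with $k_i\in\mathbb Z$ and $u_i\in[0,1)$, and let $N=(N_j)_{j\in\mathbb Z}$ be the histogram of the $k_i$. If $u$ were uniform on $[0,1)^G$ given $(U,Y_B,k)$, the conditional law of $(Y_G)_\uparrow$ would depend on $N$ alone. Comparing with this law, by the chain rule, convexity and data processing,
\begin{equation}\label{eq:info}
I(U;Y')\le H(N)+\Ex\operatorname{KL}\bigl(\mathcal L(u\mid U,Y_B,k)\,\big\|\,\mathrm{uniform}\bigr).
\end{equation}

A variable on the non-negative integers with mean $x$ has entropy at most $\log(1+x)+x\log(1+1/x)\le2\sqrt x$. Each $Y_i$ is standard normal, so
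$$H(N)\le2\sum_j\sqrt{\Ex N_j}\le C\sqrt{n/w}.$$

Since conditioning reduces differential entropy, the last term of (\ref{eq:info}) is at most the sum over $i\in G$ of the expected log density of $u_i$ given $U$, $k_i$ and all the other coordinates of $Y$. Given $U$ and those coordinates, $Y_i$ is normal with some mean $m_i$ and variance $v_i=1/(2K_{ii})\ge\sigma^2/2$. Comparing this normal density at $Y_i$ with its minimum over the bin bounds the log density of $u_i$ by
$$w|Y_i-m_i|/v_i+w^2/(2v_i),$$
whose mean is at most $3w/\sigma$. Thus
$$I(U;Y')\le C\sqrt{n/w}+3nw/\sigma\le Cn(n\sigma)^{-1/3}.$$

Finally let $v=\xi'_G/|\xi'_G|$. If $U$ and $Y'$ were independent, $\exp((U\cdot v)^2/4)$ would have mean $\sqrt2$. The variational formula for relative entropy therefore gives $\Ex(U\cdot v)^2\le4I(U;Y')+2\log2$. Since $2\Ex(U\cdot v)^2=\Ex(\xi_G\cdot v)^2+1$, the Cauchy--Schwarz inequality yields
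$$\Ex|\xi_G\cdot\xi_G'|\le\sqrt{n\,(8I(U;Y')+2)}\le Cn(n\sigma)^{-1/6},$$
as required.
\end{proof}

\section{Mat\'ern Null Models}\label{sec:matern}

From now on $d\ge2$, $\nu>0$, $r=\nu+d/2$ and $\kappa=\nu/d$. Let $f$ be a centered stationary Gaussian field on $\R^d$ with unit variance, whose spectral density lies between two positive multiples of $(1+|\omega|^2)^{-r}$. The sites $t_1,\ldots,t_n$ are independent of $f$ and of each other, with a common density on $[0,1]^d$ that is bounded above and away from zero. The matrix $\Sigma$ is the covariance of $(f(t_i))$ given $t$, and we take $Y_i=f(t_i)$. Distances between sites are measured in the maximum norm. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

Three standard facts will be used.

First, restricting the spectral integral to small frequencies shows that the standard deviation $\rho_{ij}$ of $Y_i-Y_j$ given $t$ is at least $c|t_i-t_j|$. Since $d\ge2$,
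\begin{equation}\label{eq:rho}
\Ex\bigl[\rho_{12}^{-3/2}\mid t_1\bigr]\le C .
\end{equation}

Second, by Kolmogorov's continuity theorem applied to its derivatives, $f$ is almost surely of H\"older class $C^s$ on $[0,1]^d$ for every $s<\nu$.

Third, the reproducing kernel Hilbert space of $f$ is the Sobolev space $H^r(\R^d)$ with an equivalent norm, and $\|v\|_K$ is the least norm of an interpolant of $v$ in the former \citep[Chapters 10 and 13]{Wendland}. Thus, uniformly in the sites,
\begin{equation}\label{eq:rkhs}
\|v\|_K\asymp\inf\{\|g\|_{H^r(\R^d)}:g(t_i)=v_i\text{ for all }i\}.
\end{equation}

A cube is {\em filled} by a set of points if each of its $J^d$ congruent subcubes contains one of them. Here $J=J(d,\nu)$ is fixed so large that, for every polynomial $P$ of degree less than $r$ and every set $Z\subset Q$ filling a cube $Q$,
\begin{equation}\label{eq:norming}
\sup_Q|P|\le2\sup_Z|P| .
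\end{equation}
This is possible because $\sup|\nabla P|\le C\sup|P|$ on the unit cube. Part b) of the next lemma is a form of the estimate of \cite{Narcowich} for functions with scattered zeros.

\begin{lemma}\label{lem:local}
Let $v\in\R^n$ have support $S$, and let $0<h\le1$.
\begin{itemize}
\item[a)] If every site in $S$ is at distance at least $h$ from all other sites, then $\|v\|_K^2\le Ch^{-2\nu}\sum_iv_i^2$.
\item[b)] For any family of non-overlapping cubes $Q$ of side $h$, each filled by the sites outside $S$,
$$\sum_Q\max_{t_i\in Q}v_i^2\le Ch^{2\nu}\|v\|_K^2 .$$
\item[c)] Suppose that the cubes in b) are centered at the sites of a set $S_0\subseteq S$, and that each contains no other site of $S$. Let $v^0$ equal $v$ on $S_0$ and zero elsewhere. Then
$$\|v^0\|_K^2+\sum_{i\in S_0}K_{ii}v_i^2\le C\|v\|_K^2 .$$
\end{itemize}
\end{lemma}
\begin{proof}
Use the Sobolev--Slobodeckij norm, and let $|g|_{r,Q}$ be its seminorm of order $r$ on $Q$. The following properties are immediate from the defining integrals.
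\begin{itemize}
\item For non-overlapping cubes, $\sum_Q|g|_{r,Q}^2\le\|g\|_{H^r}^2$.
\item For functions with disjoint supports, $\|\sum_i g_i\|_{H^r}^2\le2\sum_i\|g_i\|_{H^r}^2$.
\item Contracting the argument by $h$, that is, passing from $g$ to $g(\cdot/h)$, multiplies the seminorm by $h^{-\nu}$ and the norm by at most $h^{-\nu}$.
\end{itemize}
Let $\chi$ be smooth with compact support in $(-\frac12,\frac12)^d$ and $\chi(0)=1$, and put $\chi_i=\chi((\cdot-t_i)/h)$. Statement a) follows from (\ref{eq:rkhs}) with the interpolant $\sum_iv_i\chi_i$.

For $g\in H^r(Q_0)$, with $Q_0$ a unit cube, there is a polynomial $P$ of degree less than $r$ such that $\|g-P\|_{H^r(Q_0)}\le C|g|_{r,Q_0}$ \citep{DupontScott}. Since $r>d/2$, the same bound holds for $\sup|g-P|$. If the zeros of $g$ fill $Q_0$, then (\ref{eq:norming}) bounds $P$ as well, and so $\|g\|_{H^r(Q_0)}\le C|g|_{r,Q_0}$.

Now let $g$ interpolate $v$ with $\|g\|_{H^r}\le C\|v\|_K$. Rescaling the last inequality gives $\sup_Q|g|\le Ch^\nu|g|_{r,Q}$ on each cube, and summing the squares proves b). In the setting of c) it also gives $\|\chi_ig\|_{H^r}\le C|g|_{r,Q_i}$, where $Q_i$ is the cube centered at $t_i$; the factors $h^{\nu}$ and $h^{-\nu}$ cancel. The function $\chi_ig$ equals $v_i$ at $t_i$ and vanishes at every other site. Applying (\ref{eq:rkhs}) to each $\chi_ig$ and to their sum proves c).
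\end{proof}

The constant in c) does not depend on $h$. This will allow the cubes to be much larger than the spacing of the sites at no cost.

We also need to know that the values of a smooth field do not accumulate. Let
$$q(\varepsilon)=\sup_{y\in\R}\vol\{x\in[0,1]^d:|f(x)-y|\le\varepsilon\}.$$

\begin{lemma}\label{lem:level}
If $\nu>2$, then $q(\varepsilon)=O_P(\varepsilon\log(1/\varepsilon))$ as $\varepsilon\to0$.
\end{lemma}
\begin{proof}
It suffices to work on the event that the gradient and Hessian of $f$ are bounded by a constant $L$ on the cube. Let $V(a)$ be the volume of the part of the cube where $|\nabla f|\le a$. The gradient at a point has a nondegenerate normal law, so $\Ex V(a)\le\min\{1,Ca^d\}\le Ca^2$.

For each $a=2^k\sqrt\varepsilon\le L$, $k\ge0$, tile the cube by cubes of side comparable to $a$, small enough that $\nabla f$ varies by at most $a/(2\sqrt d)$ on each. Suppose that a tile contains a point where $a\le|\nabla f|\le2a$. Then throughout the tile $|\nabla f|\le3a$, and one fixed partial derivative has absolute value at least $a/(2\sqrt d)$. Integrating in that direction, the set $\{|f-y|\le\varepsilon\}$ occupies at most a fraction $C\varepsilon/a^2$ of the tile. Therefore
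$$q(\varepsilon)\le V(\sqrt\varepsilon)+C\sum_a\varepsilon a^{-2}V(3a),$$
and the right side has expectation $O(\varepsilon\log(1/\varepsilon))$.
\end{proof}

\section{Estimation of the Displacement}

\subsection{Lower Bound}

By Lemma \ref{lem:power} a), any replica scheme may be used for a lower bound. We construct one that exchanges close pairs independently.

\begin{proposition}\label{prop:lower}
If $d\le\nu<2d$ and $0<\delta<1/3$, there are replica schemes and $c>0$ such that
$$\liminf_{n\to\infty}\Prob[D^2\ge cn^{2-\kappa}]\ge1-3\delta .$$
If $\nu=2d$, there are replica schemes and $c>0$ such that $\liminf\Prob[D^2\ge c]>0$.
\end{proposition}
\begin{proof}
Take $\delta=1/4$ if $\nu=2d$. Throughout, $n$ is large.

{\em Close pairs.} Divide $\R$ into bins of width $w=An^{-\kappa}$, where $A=1$ if $\kappa<2$ and $A$ is a large constant if $\kappa=2$. Let $k=\lfloor n/2\rfloor$. Within each bin, pair off the indices $i\le k$ whose values $Y_i$ fall there, in increasing order of index. This gives at least $M/2$ disjoint pairs, where $M$ is $k$ minus the number of bins occupied by $Y_1,\ldots,Y_k$.

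Choose $L\ge1$ such that $|f|\le L$ on the cube with probability at least $1-\delta$. Given such an $f$, the values are independent and identically distributed over at most $B=\lceil3L/w\rceil\ge k$ bins. By concavity,
$$\Ex[M\mid f]\ge k-B\bigl(1-(1-1/B)^k\bigr)\ge\frac{k(k-1)}{3B}.$$
Deleting a value lowers $M$ by one if that value shares its bin, and otherwise leaves $M$ unchanged. At most $2M$ values share a bin, so the Efron--Stein inequality gives $\Var[M\mid f]\le2\Ex[M\mid f]$. By Chebyshev's inequality, with overall probability at least $1-2\delta$ there are at least $c_1n^2w$ pairs, where $c_1>0$ depends only on $L$. This is the step that requires $A$ to be large when $\kappa=2$.

{\em An independent component.} Let $0<\gamma<1$ be a constant, to be chosen below. Tile $[0,1]^d$ by cells of side $1/\lceil n^{1/d}/a_2\rceil$. Let $G$ consist of the $i\le k$ such that $t_i$ is at distance at least $a_1n^{-1/d}$ from every other site, and its cell is filled by $t_{k+1},\ldots,t_n$. For $a_1$ small and $a_2$ large, every $i\le k$ satisfies
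$$\Prob[i\notin G]\le Ca_1^d+J^de^{-ca_2^d}\le\gamma .$$
A cell contains a bounded number of sites of $G$. By Lemma \ref{lem:local} a) and b), for $v$ supported on $G$,
\begin{equation}\label{eq:two-sided}
c_\gamma n^{2\kappa}\sum_iv_i^2\le\|v\|_K^2\le C_\gamma n^{2\kappa}\sum_iv_i^2 .
\end{equation}
Let $I_G$ be the coordinate projection on $G$, and put $\sigma^2=n^{-2\kappa}/(2C_\gamma)$. The matrices $I_GKI_G$ and $K^{1/2}I_GK^{1/2}$ have the same norm, so the upper bound says that $2\sigma^2I_G\preceq\Sigma$. After generating $(F,Z)$ from the appropriate conditional law given $(Y,t)$, we may therefore write
$$Y=F+\sigma I_GZ .$$
Given $t$, the vectors $F$ and $Z$ are independent and normal, $Z$ is standard, and the covariance of $F$ is at least $\Sigma/2$.

{\em Good pairs.} Choose $z$ with $\Prob[|Z_1|>z]=\gamma$. Call two indices $i,j\le k$ {\em good} if
$$i,j\in G,\qquad |Z_i|,|Z_j|\le z,\qquad |Y_i-Y_j|\ge\gamma w .$$
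Given $(t,Z)$, the density of $Y_i-Y_j$ is at most $1/\rho_{ij}$. By (\ref{eq:rho}) and H\"older's inequality, the probability that $|Y_i-Y_j|\le w$ while $i,j$ are not good is at most $C\gamma^{1/3}w$, with $C$ independent of $\gamma$. Fix $\gamma$ small. By Markov's inequality, with probability at least $1-3\delta$ at least $c_1n^2w/2$ of the pairs formed above are good.

{\em The scheme.} Condition on $t$, on $F$, on the bins of all the $Y_i$, on the unordered values $\{Y_i,Y_j\}$ of each pair contained in $G$, and on all remaining coordinates of $Y$. Let $Y^1,Y^2,\ldots$ be independent draws from this conditional law. They form a replica scheme.

Given $(t,F)$, the coordinates in $G$ are independent, and exchanging a pair does not alter the bins. Hence in $Y'$ the pairs contained in $G$ are exchanged independently, the odds against an exchange being
$$\exp\{(Y_i-Y_j)(F_i-F_j)/\sigma^2\}.$$
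For a good pair this is at most $\exp\{w(w+2z\sigma)/\sigma^2\}$, which does not depend on $n$. Thus each good pair is exchanged with probability at least some $p>0$. By (\ref{eq:two-sided}), $D^2$ is at least $c_\gamma\gamma^2A^2$ times the number of good pairs exchanged. If $\kappa<2$, the conclusion follows from the law of large numbers. If $\kappa=2$, one exchange suffices.
\end{proof}

\subsection{Upper Bound}

In this subsection $\nu>d$ and the scheme is canonical. The only properties used are that $Y'$ is a rearrangement of $Y$, and that $(Y',t)$ has the same law as $(Y,t)$. The first step is to exclude large movements.

\begin{lemma}\label{lem:small}
For every $\eta>0$, $\Prob[\max_i|Y_i'-Y_i|\le n^{-\kappa+\eta}]\to1$.
\end{lemma}
\begin{proof}
We may assume $\eta<\kappa-1$. Put $\varepsilon=n^{-\kappa+\eta}/3$, so that $nq(\varepsilon)\to0$ in probability by Lemma \ref{lem:level}. On an enlarged probability space there is a field $\tilde f$, with the law of $f$, such that $Y_i'=\tilde f(t_i)$. Let $g=\tilde f-f$ and write $Y'=\pi Y$.

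Tile the cube by cells of side $h\asymp n^{-(1-\delta)/d}$, choosing $\delta>0$ and $s<\nu$ so that $h^s=o(\varepsilon)$. With probability tending to one, the following two statements hold.
\begin{itemize}
\item On each cell, $g$ is within $\varepsilon$ of a polynomial of degree less than $r$, taken from a deterministic list of at most $n^C$ polynomials. Indeed, the $C^s$ norm of $g$ is bounded in probability, so its Taylor polynomial is within $\varepsilon/2$ of $g$. The list is an $\varepsilon/2$-net of the polynomials bounded by $n$ on the cell.
\item Each of the $J^d$ subcubes of each cell contains at least $k_0=cnh^d\asymp n^\delta$ sites. This follows from the binomial tail bound.
\end{itemize}

Call a cell {\em active} if it is not filled by the sites fixed by $\pi$. The function $g$ vanishes at those sites, so (\ref{eq:norming}) gives $|g|\le3\varepsilon$ on every other cell. It remains to show that no cell is active.

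Suppose there are $k\ge1$ active cells, with union $U$, and let $P$ be the piecewise polynomial approximating $g$ on $U$. At least $kk_0$ sites in $U$ are moved by $\pi$. Each pair $(i,\pi(i))$ meets at most two others, so we can select $m=\lceil kk_0/3\rceil$ disjoint ordered pairs $(i,j)$ of distinct indices with
$$t_i\in U,\qquad |f(t_j)-f(t_i)-P(t_i)|\le\varepsilon .$$
For fixed $(U,P)$ and given $f$, one ordered pair has this property with probability at most $Ckh^dq(\varepsilon)$, and disjoint pairs are independent. The probability that $m$ such pairs exist is at most
$$\frac{(Cn^2kh^dq(\varepsilon))^m}{m!}\le(C'nq(\varepsilon))^m .$$
There are at most $n^{Ck}$ choices of $(U,P)$. On the event $C'nq(\varepsilon)\le1/e$, which depends only on $f$, the total is at most $\sum_{k\ge1}n^{Ck}e^{-kk_0/3}$. This tends to zero.
\end{proof}

The next lemma bounds the total contribution available from single sites, each receiving the value of another site.

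\begin{lemma}\label{lem:W}
For fixed $\theta>0$ let
$$W(y)=\sum_{i\ne j}\Bigl(|y_j-y_i|\,|(Ky)_i|-\theta K_{ii}(y_j-y_i)^2\Bigr)_+ .$$
Then $\Ex W(Y)\le Cn^{2-\kappa}$.
\end{lemma}
\begin{proof}
Given $t$, put $V=K_{11}^{1/2}(Y_2-Y_1)$ and $Z=K_{11}^{-1/2}(KY)_1$. Then $Z$ is standard normal, $V$ has variance $\tau^2=K_{11}\rho_{12}^2$, and their covariance is $-1$. Thus $V+Z$ is independent of $Z$ and has variance $\tau^2-1$. The $(1,2)$ term of $W(Y)$ is
$$(|V||Z|-\theta V^2)_+\le\frac{Z^2}{4\theta}\,1\{|V|\le|Z|/\theta\}.$$
Its conditional mean is at most $C\min\{1,(\tau^2-1)^{-1/2}\}\le C/\tau$. Hence
$$\Ex W(Y)\le Cn^2\Ex\bigl[K_{11}^{-1/2}\rho_{12}^{-1}\bigr].$$

Let $H$ be the least side of a dyadic subcube of $[0,1]^d$ that contains $t_1$ and is filled by $t_3,\ldots,t_n$, with $H=1$ if there is none. Lemma \ref{lem:local} b), applied to the first coordinate vector, together with $K_{11}\ge1$, gives $K_{11}^{-1/2}\le CH^\nu$. Since $\Prob[H>2^{-k}]\le J^d\exp(-cn2^{-kd})$, we have $\Ex H^\nu\le Cn^{-\kappa}$. The variable $H$ does not involve $t_2$, so integrating first over $t_2$ and using (\ref{eq:rho}) completes the proof.
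\end{proof}

It remains to show that almost all of the moved sites are far enough apart for their contributions to be added.

\begin{proposition}\label{prop:upper}
If $\nu>d$, then $D^2=O_P(n^{2-\kappa})$. If $\nu>2d$, then $\Prob[Y'=Y]\to1$.
\end{proposition}
\begin{proof}
Let $\eta>0$ be small, and put $\varepsilon=n^{-\kappa+\eta}$ and $h=n^{-(1-\eta)/d}$. Call $j\ne i$ a {\em partner} of $i$ if $|Y_i-Y_j|\le\varepsilon$, and let $\mathcal C$ be the set of indices that have a partner. By Lemma \ref{lem:small}, the support $S$ of $v=Y'-Y$ is contained in $\mathcal C$ with probability tending to one. By (\ref{eq:rho}), $\Ex|\mathcal C|\le Cn^2\varepsilon$. For $\kappa>2$ and $\eta<\kappa-2$ this tends to zero, which proves the second claim.

Let $\mathcal C_1$ consist of the members of $\mathcal C$ whose sites are within distance $h$ of the boundary of the cube, or of the site of another member. There are three contributions to its size.
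\begin{itemize}
\item Given $f$, the expected number of members near the boundary is at most $Cn^2hq(\varepsilon)$.
\item Given $f$, the expected number of quadruples of distinct indices $i,i',j,j'$, with $t_i,t_{i'}$ within distance $h$ and $j,j'$ partners of $i,i'$ respectively, is at most $Cn^4h^dq(\varepsilon)^2$.
\item If $i\ne i'$ and their partners are not four distinct indices, then $|Y_i-Y_{i'}|\le2\varepsilon$. Since $\rho_{ii'}\ge c|t_i-t_{i'}|$, the expected number of such pairs within distance $h$ is at most $Cn^2\varepsilon h^{d-1}\le Cn^2\varepsilon h$.
\end{itemize}
By Lemma \ref{lem:level}, for $\eta$ small enough,
\begin{equation}\label{eq:few}
|\mathcal C_1|=O_P\bigl(n^{2-\kappa}(n^\eta h+n^{1-\kappa+3\eta})\log^2n\bigr)=o_P(n^{2-\kappa}/\log n).
\end{equation}

Write $v=v^0+v^1$, with supports $S_0=S\setminus\mathcal C_1$ and $S_1=S\cap\mathcal C_1$. With probability tending to one, every cube of side $h/J$ in $[0,1]^d$ contains at least two sites. On this event, and when $S\subseteq\mathcal C$, the cubes of side $h$ centered at the sites of $S_0$ satisfy the conditions of Lemma \ref{lem:local} c). Therefore
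\begin{equation}\label{eq:iso}
\sum_{i\in S_0}K_{ii}v_i^2\le C_0D^2,\qquad \|v^1\|_K\le D+\|v^0\|_K\le CD .
\end{equation}
Now expand
\begin{equation}\label{eq:expand}
D^2=\sum_{i\in S_0}v_i\bigl[(KY')_i-(KY)_i\bigr]+(v^1)\T K(Y'-Y).
\end{equation}

For each $i\in S$ there are $j,k\ne i$ such that $v_i=Y_j-Y_i$ and $-v_i=Y'_k-Y'_i$. Take $\theta=1/(4C_0)$ in Lemma \ref{lem:W}. By (\ref{eq:iso}), the sum in (\ref{eq:expand}) is at most
$$W(Y)+W(Y')+2\theta\sum_{i\in S_0}K_{ii}v_i^2\le W(Y)+W(Y')+D^2/2 .$$

For a fixed set of $m$ indices, the supremum of $(u\T KY)^2$ over vectors $u$ supported on that set with $\|u\|_K=1$ is a $\chi^2_m$ variable. We have $\Prob[\chi^2_m>x]\le2^{m/2}e^{-x/4}$, and there are at most $n^m$ such sets. Hence, with probability tending to one, this supremum is at most $12m\log n$ for all sets and all $m$ at once. The same holds for $Y'$. By (\ref{eq:iso}), the last term of (\ref{eq:expand}) is then at most
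$$CD\sqrt{|\mathcal C_1|\log n}\le D^2/4+C|\mathcal C_1|\log n .$$

Altogether, with probability tending to one,
$$D^2\le4W(Y)+4W(Y')+C|\mathcal C_1|\log n .$$
The variables $W(Y)$ and $W(Y')$ have the same law, so Lemma \ref{lem:W} and (\ref{eq:few}) prove the first claim.
\end{proof}

\section{Effective Sample Size}

The bounds on the displacement match, and they determine which correlations the most powerful generalized permutation test can detect.

\begin{theorem}\label{thm:main}
Consider the model (\ref{eq:model}) with the field and the sites of Section \ref{sec:matern}, and let $n_*=\min\{n,n^{2-\nu/d}\}$.
\begin{itemize}
\item[a)] For every $\nu>0$ and every sequence $\beta_n\ge0$ with $\sup_n\beta_n<1$,
\begin{align*}
\Pi_n(\beta_n)\to\alpha\quad&\text{if and only if}\quad n_*\beta_n^2\to0,\\
\Pi_n(\beta_n)\to1\quad&\text{if and only if}\quad n_*\beta_n^2\to\infty .
\end{align*}
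\item[b)] If $\nu<d$, then $\Pi_n(\mu/\sqrt n)\to\Phi(\mu-z_\alpha)$ for every $\mu>0$. This is the limiting power of the Neyman--Pearson test.
\item[c)] If $\nu>2d$, then the weight $w_{\mathrm{id}}(Y)$ of the observed arrangement tends to one in probability, and
$$\sup_{0\le\beta<1}\Pi_n(\beta)\to\alpha .$$
\end{itemize}
\end{theorem}
\begin{proof}
For b), choose $\eta>0$ with $\kappa(1+\eta)<1$ and put $h=n^{-(1+\eta)/d}$. The expected number of sites within distance $h$ of another site is $o(n)$. By Lemma \ref{lem:local} a), every other site has $K_{ii}\le\sigma^{-2}$, where $\sigma=ch^\nu$ and $n\sigma\to\infty$. Proposition \ref{prop:rough}, applied given $t$, shows that $\Ex|Y\T KY'|=o(n)$. Lemma \ref{lem:np} then proves b), and shows that $D^2/n\to2$ in probability.

For c), Proposition \ref{prop:upper} gives $\Ex w_{\mathrm{id}}(Y)=\Prob[Y'=Y]\to1$. In Lemma \ref{lem:power} b), $T\le\Prob[Y'\ne Y]$ for every $\beta$.

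For a), note that $b_n=\beta_n/\sqrt{1-\beta_n^2}$ is comparable to $\beta_n$. The canonical scheme has $D^2=O_P(n_*)$ for every $\nu$. For $\nu>d$ this is Proposition \ref{prop:upper}, and for $\nu\le d$ it follows from $\Ex D^2\le4n$. If $n_*\beta_n^2\to0$, the first bound of Lemma \ref{lem:power} b) gives $\Pi_n\to\alpha$. If $n_*\beta_n^2$ is bounded along a subsequence, choose $M$ with $\Prob[b_nD>M]\le(1-\alpha)/2$ along it. The second bound then keeps $\Pi_n$ away from one.

Suppose next that $n_*\beta_n^2$ is bounded away from zero along a subsequence. Then $\nu\le2d$. By Proposition \ref{prop:lower}, or by the proof of b) if $\nu<d$, there are replica schemes for which $T$ is bounded away from zero along that subsequence. The first bound of Lemma \ref{lem:power} a) keeps $\Pi_n$ away from $\alpha$.

Finally, if $n_*\beta_n^2\to\infty$, then $\nu<2d$. The same results give, for every small $\delta$, schemes with $\liminf T\ge1-3\delta$. The second bound of Lemma \ref{lem:power} a) gives $\Pi_n\to1$.
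\end{proof}

By Lemma \ref{lem:correct}, the upper bounds on power apply to every test whose level given $(Y_\uparrow,X,t)$ is at most $\alpha$. No choice of statistic, of subgroup, or of conditionally valid Monte Carlo approximation avoids them. The theorem does not give the limiting value of the power at the critical scale when $d\le\nu\le2d$, and the case $d=1$ is not treated.

The loss of power depends on two features of the model. The first is that the observations are free of noise. If a correlation matrix $A$ is replaced by $(A+\lambda^2I)/(1+\lambda^2)$, as in a linear mixed model, then $K_{ii}\le1+\lambda^{-2}$. Proposition \ref{prop:rough} and Lemma \ref{lem:np} give full efficiency as soon as $n\lambda\to\infty$.

The second is that the sites are irregular. Suppose instead that a stationary field on a torus is observed on a complete regular lattice, with $\Sigma$ nonsingular. The translations $\tau$ of the lattice are permutations that preserve $g_0$ and commute with $K^{1/2}$; they are the toroidal shifts of \cite{Lotwick}. For the canonical scheme put $\xi=K^{1/2}Y$ and $\xi'=K^{1/2}Y'$, and let hats denote the unitary discrete Fourier transform. Then
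$$\Ex(Y\T KY')^2=\frac1n\sum_\tau\Ex(\xi\cdot\tau\xi')^2=\sum_k\Ex|\hat\xi_k|^2|\hat\xi'_k|^2\le3n .$$
By Lemma \ref{lem:np}, the most powerful generalized permutation test on the lattice is fully efficient for every $\nu$.

\end{document}
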